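# How Many Calibration Equations Does Transductive Matrix Completion Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transductive matrix completion predicts missing labels with the help of an incomplete $n\times d$ feature matrix of rank $r$. Calibration supplies $q$ known linear combinations of its rows, such as the column means. Linear algebra suggests that it takes $r$ equations to replace knowledge of the row space. We show that the right number is an invariant $q^*$ of the distribution of the feature loadings, and that it is generically one. With $q^*$ equations in general position, a spectral algorithm attains the minimax rate of an oracle that knows every loading. For wide matrices, order $n$ observed features then suffice in place of $\sqrt{nd}$. With fewer equations, calibration does not improve the minimax rate, except possibly in one boundary case, where the oracle rate is still unattainable. We prove that $q^*=1$ for independent non-Gaussian loadings, and that $q^*>\lceil r/2\rceil$ only if the distribution is rotation invariant on a subspace of dimension $q^*$. In contrast, the calibrated nuclear norm estimator cannot pass the $\sqrt{nd}$ barrier with fewer than $r$ equations.

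## 1 Introduction

In multi-task learning, labels are often scarce, while features are numerous but noisy and incomplete. Transductive matrix completion [1] treats the two as blocks of one low-rank matrix. Wang et al. (2023) [2] added a calibration constraint $AX_\star=B$ on the true feature matrix $X_\star\in\mathbb R^{n\times d}$, as in survey sampling [3]. Their estimator, TMCC, combines an exponential family likelihood, a calibration penalty and a nuclear norm penalty. Their analysis credits calibration with a constant factor in the feature error. It uses the inequality $\sigma_{\min}(A)\|T\|_F\le\|AT\|_F$, which for $\sigma_{\min}(A)>0$ requires $A$ to be injective. The value of a few equations, such as known column means, is therefore left open.

Without calibration, the limits on learning the column space of $X_\star$ are known. Suppose that entries of order one are observed with probability $p$ and noise level $\sigma\ge1$. Cai et al. (2021) [4] showed that the optimal squared error is, up to logarithmic factors, $\rho_1+\rho_2$, where
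$$\rho_1=\frac{\sigma^2}{pd},\qquad \rho_2=\frac{\sigma^4}{p^2nd}. \tag{1}$$
The second term forces order $\sqrt{nd}$ observed entries when $d\gg n$. One-sided matrix completion [5, 6] likewise relies on pairs of entries in a common column. Montanari and Wu [7] showed that, for fully observed wide matrices and under moment conditions, the distribution of the loadings matters only through its second moment.

Side information can remove the second term. Indeed, $r$ generic combinations of the rows reveal the row space. Recovery from row and column measurements [8] rests on this fact, and factor analysis by cross-sectional averages [9, 10] uses the corresponding rank condition of at least $r$ averages. Other work assumes that informative subspaces or covariates are supplied [11, 12, 13].

In this paper, we ask how many calibration equations are really needed. Consider $n$ individuals, a much larger number $d$ of sparsely read genetic markers, and a few labelled traits. The mean of each marker is known from a pooled sample. These means form a single vector in an $r$-dimensional row space. We show that they can nevertheless be worth as much as the whole row space. Our contributions are as follows.

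1. We define the *calibration number* $q^*$ of a loading distribution and show that the minimax rate for the target matrix drops from $\rho_2$ to $\rho_1$ at $q^*$ equations. The bounds have no logarithmic factors, and they match except in one boundary case.
2. We show that $q^*$ is generically one, and that rotational symmetry is the only obstruction to $q^*\le\lceil r/2\rceil$. For light-tailed laws, this extends Eaton's characterization of spherical distributions [14], which is the case $q^*=r$.
3. We prove that TMCC does not obtain this gain for any tuning parameters.

The algorithm regresses the observed features on nonlinear functions of the known totals. This device is inverse regression [15, 16], or projected PCA [11], with the totals as covariates. That non-normality can identify a linear latent structure goes back to Geary and Reiersøl [17, 18]. To our knowledge, the invariant $q^*$, its structure and the transition in the minimax rate are new.

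*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_\star$ for the Frobenius and nuclear norms, and $\|\cdot\|_{L^s}$ for moment norms. The orthogonal projection onto a subspace $E$ is $P_E$, and $\circ$ is the Hadamard product. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n,d,m,p,p_y,\sigma$. They may depend on the other quantities fixed below.

## 2 Model and Algorithm

Fix a rank $r\ge2$. The true feature matrix is $X_\star=UV^T$. The rows $u_i$ of $U\in\mathbb R^{n\times r}$ are unknown parameters. The rows $v_j$ of $V\in\mathbb R^{d\times r}$, called loadings, are independent draws from a law $\mu$. Each entry of $X=X_\star+\sigma\epsilon$ is observed with probability $p$, where $\epsilon$ has independent standard Gaussian entries. The indicator matrix is $R_x$.

There are $m$ tasks. The target matrix $Z_\star\in\mathbb R^{n\times m}$ has entries $z_{\star,ij}=\theta_j^T\varphi(u_i)$, where $\varphi$ lists the monomials of degree at most a fixed $\ell\ge1$. This covers both the linear and the quadratic targets simulated in [2]. The label $y_{ij}$ has density $\exp\{yz_{\star,ij}-g_j(z_{\star,ij})\}$ with respect to a base measure. It is observed with probability $p_y$, with indicator matrix $R_y$. Loadings, noise, labels and indicators are all independent.

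We also know $A\in\mathbb R^{q\times n}$ and $B=AX_\star$. The $j$-th column of $B$ is
$$b_j=W^Tv_j,\qquad W=(AU)^T\in\mathbb R^{r\times q}.$$
For column means, $q=1$ and $W$ is the average of the $u_i$.

For any polynomial $f$, we have $\mathbb E[x_{ij}f(b_j)]=u_i^T\mathbb E[v_jf(b_j)]$. An entry that is alone in its column therefore measures $u_i$ along every direction of the following space.

**Definition 1.** For $v\sim\mu$ and $b=W^Tv$, let
$$S(W)=\operatorname{span}\{\mathbb E[vf(b)]: f\text{ a polynomial on }\mathbb R^q\}.$$
The *calibration number* $q^*(\mu)$ is the least $q$ such that $S(W)=\mathbb R^r$ for some $W\in\mathbb R^{r\times q}$.

Linear forms $f$ give at most $q$ directions, but $S(W)$ can be much larger. Algorithm 1 exploits this. It uses a bound $\alpha$ from Assumption 2 below, and $\beta=\max_{\|u\|\le2\alpha^3}\|\varphi(u)\|$.

**Algorithm 1** (input: the data, $r,\ell,\alpha,p,p_y$ and a degree $k$).

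1. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $\{(f(b_j))_{j\le d}:\deg f\le k\}$.
2. Let $\hat U$ be $\sqrt n$ times the matrix of the $r$ leading left singular vectors of $p^{-1}(R_x\circ X)\Pi$.
3. Project each row $\hat u_i$ onto the ball of radius $2\alpha^2$, obtaining $\tilde u_i$. Put $\mathcal C=\{(f(\tilde u_i))_{i\le n}:\deg f\le\ell\}\cap[-\beta,\beta]^n$.
4. Output the matrix $\hat Z$ with columns
$$\hat z_j=\arg\min_{z\in\mathcal C}\sum_{i=1}^n\{g_j(z_i)-p_y^{-1}R_{y,ij}\,y_{ij}z_i\}.$$

The algorithm needs one singular value decomposition and $m$ convex programs of fixed dimension. Apart from the choice of $k$, it uses neither $\mu$ nor $W$. Step 4 replaces the random design by its expectation, as in [19].

For comparison, the TMCC estimator [2] minimizes
$$\frac{\mathcal L(Z')+\frac12\|R_x\circ(X'-X)\|_F^2}{n(d+m)}+\tau_1\|AX'-B\|_F^2+\tau_2\|[X',Z']\|_\star \tag{2}$$
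over $[X',Z']$, where $\mathcal L$ is the negative log-likelihood of the observed labels. We take the minimizer of least Frobenius norm, or zero if there is none.

## 3 Theoretical Guarantee

We fix $\mu$ and $W$ and make the following assumptions.

**Assumption 1.** $\mathbb E[vv^T]=I$, and $M(t)=\mathbb Ee^{t^Tv}$ is finite for all $t\in\mathbb R^r$.

**Assumption 2.** $\|u_i\|\le\alpha$ for all $i$, $U^TU\succeq n\alpha^{-2}I$, and $\|\theta_j\|\le1$ for all $j$.

**Assumption 3.** Each $g_j$ is finite on $\mathbb R$. On $[-\beta,\beta]$, we have $0<L\le g_j''\le\bar L$ and $|g_j'|\le\bar L$.

**Assumption 4.** $\sigma\ge1$, $np\le\sigma^2$ and $mp_y\le1/2$.

**Assumption 5.** Each row of $A$ is a multiple of a 0–1 vector, and $AU_0=W^T$ for some $U_0$ whose rows have norm at most a constant $\alpha_0$. Both $\alpha$ and $n$ exceed a constant depending on $(\mu,W,\alpha_0)$.

The first part of Assumption 1 is a choice of basis. Assumption 2 is an incoherence condition. Assumption 3 holds for Bernoulli, Poisson and Gaussian labels. Assumption 4 describes the regime in which calibration can matter. The condition $np\le\sigma^2$ is equivalent to $\rho_2\ge\rho_1$, and the last condition says that a typical instance has no label. Assumption 5 says that we know totals or means over $q$ groups of instances, which may overlap. It is used only for lower bounds.

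Call a subspace $E\subseteq\mathbb R^r$ *spherical* if $\mu$ is invariant under every orthogonal map that fixes $E^\perp$ pointwise. Let $\kappa(\mu)$ be the largest dimension of a spherical subspace. The first theorem describes the calibration number.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) We have*
$$\kappa(\mu)\le q^*(\mu)\le\max\{\kappa(\mu),\lceil r/2\rceil\}.$$
*For every $r$, some law has $\kappa=1$ and $q^*=\lceil r/2\rceil$.*

*(b) Suppose that in some basis $v$ has independent non-constant coordinates, of which $\nu$ are centered Gaussian and the rest are non-Gaussian. Then $q^*=\max\{1,\nu\}$.*

*(c) If $\mu$ has finite support, then $q^*=1$.*

*(d) If the vector of moments of $\mu$ of orders $3,\dots,2r$ lies outside a fixed closed set of Lebesgue measure zero, then $S(w)=\mathbb R^r$ for every nonzero $w\in\mathbb R^r$. Polynomials of degree at most $2r-1$ suffice to span it.*

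Next, define the minimax risk
$$\mathcal R=\inf_{\hat Z}\sup\frac1{nm}\mathbb E\|\hat Z-Z_\star\|_F^2,$$
where the supremum is over all $U,\theta_1,\dots,\theta_m$ that satisfy Assumption 2 and $AU=W^T$. Write $\Psi(\rho)=\min\{1,\rho+1/(np_y)\}$, and recall (1).

**Theorem 2.** *Suppose that Assumptions 1–5 hold.*

*(a) Let $S(W)=\mathbb R^r$, which holds for almost every $W$ when $q\ge q^*$. Then*
$$\mathcal R\asymp\Psi(\rho_1).$$
*Algorithm 1 attains this rate for each fixed $k\ge k_0(\mu,W)$. The lower bound holds even if $V$ is revealed.*

*(b) Let $S(W)\ne\mathbb R^r$, which holds for every $W$ when $q<q^*$. Then*
$$\Psi(\min\{1,np\}\rho_2)\lesssim\mathcal R\lesssim\Psi(\rho_2).$$
*The upper bound is attained by an estimator that ignores $B$.*

*(c) In case (b), we have $\mathcal R\asymp\Psi(\rho_2)$ if $np\ge1$, or $q\le q^*-2$, or $q<\kappa$.*

When columns have at least one observed entry on average, the transition is complete. Fewer than $q^*$ equations leave the rate unchanged, while $q^*$ equations in general position are as good as all of $V$. For sparser data and $W$ in general position, only the value $q=q^*-1$ can fall between the two rates. We do not determine its rate for every law. The lower bound there is $\Psi(\sigma^2\rho_1)$, so the oracle rate still fails for large noise. Hence, for every $\mu$, the least number of equations that gives the oracle rate throughout Assumption 4 is exactly $q^*$.

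**Remark 1.** The gain does not depend on exact arithmetic. Suppose that we see $b_j+\eta_j$, where the $\eta_j$ are i.i.d., independent of everything else, and have a finite moment generating function. Then $\mathbb E[ve^{t^T(b+\eta)}]=\nabla M(Wt)\,\mathbb Ee^{t^T\eta}$. By the argument for (A.1) below, the space $S(W)$ is unchanged, and the proof of the upper bound in (a) applies as written.

The last theorem shows that the gain requires a different estimator from (2).

**Theorem 3.** *Suppose that Assumptions 1–5 hold, $q<r$ and $p^2nd\le1/8$. For all deterministic $\tau_1,\tau_2\ge0$, the worst-case risk of the TMCC estimate of $Z_\star$ is at least a constant $c>0$ that does not depend on $\tau_1,\tau_2$.*

## 4 Examples

We illustrate the results analytically. Let $v$ be uniform on $[-\sqrt3,\sqrt3]^r$. The odd cumulants of a coordinate vanish and the even ones do not. Expanding $\nabla\log M(tw)$ in $t$ and using (A.1) gives
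$$S(w)=\operatorname{span}\{(w_1^{2s-1},\dots,w_r^{2s-1}):s\ge1\}.$$
By the Vandermonde determinant, column means give $S(w)=\mathbb R^r$ exactly when the $|w_l|$ are distinct and nonzero. Here $b_j$ is far from determining $v_j$.

Take $\sigma=1$, $np\le1$ and $np_y\to\infty$, with $W$ in general position. The minimax risk tends to zero exactly when the expected number $ndp$ of observed features is of larger order than the entry below.

| Loadings | $q=0$ | $1\le q<r$ | $q\ge r$ |
|---|---|---|---|
| Standard Gaussian | $\sqrt{nd}$ | $\sqrt{nd}$ | $n$ |
| Uniform on the cube | $\sqrt{nd}$ | $n$ | $n$ |

For instance, take uniform loadings with known column means, $d=n^3$, $p=n^{-5/2}$, $m=1$ and $p_y=n^{-1/2}$. Algorithm 1 has risk $O(n^{-1/2})$. TMCC has worst-case risk bounded away from zero. With Gaussian loadings, so does every estimator.

The constant in the upper bound is proportional to $1/\lambda$, where $\lambda$ is the squared singular value defined in Appendix C. It deteriorates near exceptional $W$. The simulations of [2] are close to such a point, since their mean row has nearly equal coordinates. We also expect the constant to grow quickly with $r$, because regressions on low-dimensional projections tend to be nearly linear in high dimension [20].

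## 5 Conclusion

The number of calibration equations needed for the oracle rate is set by the distribution of the loadings. It equals the rank only for spherical laws, is at most half the rank, rounded up, in the absence of rotational symmetry, and is generically one. The dependence of the constants on $r$ remains open, as does the exact rate at $q=q^*-1$ when $np<1$.

## References

[1] A. Goldberg, X. Zhu, B. Recht, J. Xu and R. Nowak. Transduction with matrix completion: three birds with one stone. *NeurIPS*, 2010.

[2] H. Wang, Y. Zhang, X. Mao and Z. Wang. Transductive matrix completion with calibration for multi-task learning. arXiv:2302.09834.

[3] J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.

[4] C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*, 2021.

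[5] S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.

[6] H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.

[7] A. Montanari and Y. Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. arXiv:2211.00488.

[8] A. Wagner and O. Zuk. Low-rank matrix recovery from row-and-column affine measurements. arXiv:1505.06292.

[9] M. H. Pesaran. Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica*, 2006.

[10] J. Fan and Y. Liao. Learning latent factors from diversified projections and its applications to over-estimated and weak factors. arXiv:1908.01252.

[11] J. Fan, Y. Liao and W. Wang. Projected principal component analysis in factor models. *Ann. Statist.*, 2016.

[12] A. Agarwal, J. Choi and M. Yuan. Flexible matrix estimation with side information. arXiv:2603.24833.

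[13] Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

[14] M. L. Eaton. A characterization of spherical distributions. *J. Multivariate Anal.*, 1986.

[15] K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.

[16] R. D. Cook. Fisher lecture: dimension reduction in regression. *Statist. Sci.*, 2007.

[17] R. C. Geary. Inherent relations between random variables. *Proc. Roy. Irish Acad. A*, 1942.

[18] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 1950.

[19] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

[20] P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 1993.

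[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.

[23] G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.

[24] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

[25] G. Bianchi, R. J. Gardner and P. Gronchi. Full rotational symmetry from reflections or rotational symmetries in finitely many subspaces. arXiv:2202.04004.

# Appendix

Section A collects basic facts. Sections B, C and D prove the three theorems, and Section E proves the auxiliary lemmas.

## A Preliminary

**The space $S(W)$.** For $h\in\mathbb R^r$,
$$h\perp S(W)\iff h^T\nabla M(Wt)=0\text{ for all }t\in\mathbb R^q\iff\mathbb E[h^Tv\mid b]=0. \tag{A.1}$$
Indeed, $h^T\nabla M(Wt)=\mathbb E[h^Tv\,e^{t^Tb}]$ is entire in $t$. Its Taylor coefficients are nonzero multiples of $h^T\mathbb E[vf(b)]$ for monomials $f$. At imaginary $t$, it is the Fourier transform of the law of $b$ weighted by $\mathbb E[h^Tv\mid b]$.

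By definition, $S(W)+S(W')\subseteq S([W,W'])$. Taking $f$ linear shows that $S(W)$ contains the columns of $W$. The vectors spanning $S(W)$ are polynomial in $W$, so $\dim S(W)$ takes its maximal value outside a null set. The same holds for $\dim(S(w_1)+\dots+S(w_j))$. In particular, $S(W)=\mathbb R^r$ for almost every $W$ when $q\ge q^*$.

**Distances.** The Hellinger distance, defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, is a metric. Its square is subadditive over products and at most the Kullback–Leibler divergence. Total variation satisfies $\mathrm{TV}\le H$ [21].

**A hypercube of parameters.** Let $a,a'\in\mathbb R^r$ have norm at most a constant $\Gamma=\Gamma(\mu,W)$, and write $a'-a=\delta h$ with $\|h\|=1$. By Assumption 5, there is a set $\mathcal I$ of at least $n/2^q$ instances whose columns in $A$ are equal. Put $n'=\lfloor|\mathcal I|/(r+3)\rfloor$. For $\omega\in\{0,1\}^{n'}$, define $U^\omega$ by changing the rows of $U_0$ in $\mathcal I$ as follows.

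- Use $2n'$ rows for $n'$ pairs. The $l$-th pair is $(a,a')$ or $(a',a)$ according to $\omega_l$.
- Use $rn'$ rows for $n'$ copies of each standard basis vector.
- Give the remaining rows, at least $n'$ in number, the common value that preserves the sum over $\mathcal I$.

Then $AU^\omega=W^T$ and $(U^\omega)^TU^\omega\succeq n'I$. All rows have norm at most $2(r+3)\alpha_0+r+2\Gamma$. Thus Assumption 2 holds for large $\alpha$.

Let every task have $z_{\star,ij}=h^Tu_i$. Changing $\omega_l$ changes only the $l$-th pair of rows of $Z_\star$, by squared norm $2m\delta^2$. Since $n'\asymp n$, Assouad's lemma [21] gives, for every estimator,
$$\max_\omega\frac1{nm}\mathbb E_\omega\|\hat Z-Z_\star\|_F^2\ge c\,\delta^2\Big(1-\max_{\omega\sim\omega'}\mathrm{TV}_{\omega,\omega'}\Big). \tag{A.2}$$
Here $\omega\sim\omega'$ means that they differ in one coordinate, and $\mathrm{TV}_{\omega,\omega'}$ is the distance between the two laws of $\hat Z$. It is at most the distance between the two laws of the data.

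## B Proof of Theorem 1

**Part (a), lower bound.** If $q<\kappa$, a spherical subspace of dimension $\kappa$ contains a unit vector $h$ with $W^Th=0$. The reflection $I-2hh^T$ preserves $\mu$ and $b$, so
$$(h^Tv,b)\overset{d}{=}(-h^Tv,b). \tag{B.1}$$
Hence $h\perp S(W)$, and $q^*\ge\kappa$.

**Part (a), upper bound.** Let $t_j$ be the maximal dimension of $S(w_1)+\dots+S(w_j)$ over $w_1,\dots,w_j\in\mathbb R^r$, with $t_0=0$. Since $w\in S(w)$, the sequence increases strictly until it reaches $r$, say at $j=J$. Then $q^*\le J$.

If $t_j-t_{j-1}\ge2$ for all $1\le j<J$, then $r\ge2J-1$, so $J\le\lceil r/2\rceil$.

Otherwise, $t_j=t_{j-1}+1$ for some $j<J$. By Lemma 1, there are finitely many maximal spherical subspaces of dimension at least two. We can therefore choose $w_1,\dots,w_{j-1}$, outside a null set, so that $T=\sum_{i<j}S(w_i)$ has dimension $t_{j-1}$ and
$$\dim\big(E\cap\{w_1,\dots,w_{j-1}\}^\perp\big)=\max\{0,\dim E-j+1\} \tag{B.2}$$
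for each such subspace $E$. Put $F=T^\perp$. Then $\dim F=t_J-t_{j-1}\ge J-j+1\ge2$.

For $w\notin T$, the space $T+S(w)$ contains $T+\mathbb Rw$ and has dimension at most $t_j$. The two spaces are therefore equal. Since $\nabla M(w)\in S(w)$ by (A.1), we obtain $P_F\nabla M(w)\in\mathbb RP_Fw$. By Lemma 1, $F$ is spherical.

Let $E$ be a maximal spherical subspace containing $F$. Since $F$ is orthogonal to $w_1,\dots,w_{j-1}$, equation (B.2) gives $\dim E\ge\dim F+j-1\ge J$. Thus $q^*\le J\le\kappa$.

**Part (a), sharpness.** Let $D$ be diagonal with distinct entries in $(0,1)$, and let $\mu=\frac12N(0,I+D)+\frac12N(0,I-D)$. Then
$$M(w)=e^{\|w\|^2/2}\cosh(w^TDw/2).$$
The orthogonal symmetries of $\mu$ are those preserving $w^TDw$, namely the coordinate sign changes. Hence $\kappa=1$. Also $\nabla M(w)\in\operatorname{span}\{w,Dw\}$, so $\dim S(W)\le2q$ and $q^*\ge\lceil r/2\rceil$.

**Part (b).** Replacing $(v,W)$ by $(Gv,G^{-T}W)$, with $G$ invertible, replaces $S(W)$ by $GS(W)$. We may thus work in the given basis. Let $\psi_l$ be the cumulant generating function of the $l$-th coordinate, and let $\bar w_l$ be the $l$-th row of $W$. By (A.1), $S(W)=\mathbb R^r$ exactly when the $r$ functions $t\mapsto\psi_l'(\bar w_l^Tt)$ on $\mathbb R^q$ are linearly independent. Centered Gaussian coordinates give linear forms, so $q\ge\nu$ is necessary. So is $q\ge1$, because $r\ge2$.

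Now let $q=\max\{1,\nu\}$, and assign distinct basis vectors $\bar w_l$ to the Gaussian coordinates. Marcinkiewicz's theorem [22] states that a cumulant generating function which is a polynomial has degree at most two. For each remaining $l$, the function $\psi_l'$ therefore has infinitely many nonzero Taylor coefficients. Its dilates $t\mapsto\psi_l'(st_1)$, $s\in\mathbb R$, then span an infinite-dimensional space. We can choose the remaining rows one at a time so that each new function lies outside the span of the earlier ones.

**Part (c).** Choose $w$ so that $w^Tv$ separates the atoms. By interpolation, each coordinate of $v$ is a polynomial in $b$. Hence $S(w)$ contains the columns of $\mathbb E[vv^T]=I$.

**Part (d).** Identify the moments of order $s$ with the form $Q_s(w)=\mathbb E(w^Tv)^s$, for which $\nabla Q_s(w)=s\,\mathbb E[vb^{s-1}]$. Suppose that these gradients, for $2\le s\le2r$, fail to span $\mathbb R^r$ at a unit vector $w$. Since $\nabla Q_2(w)=2w$, there is a unit vector $h\perp w$ with
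$$h^T\nabla Q_s(w)=0,\qquad s=3,\dots,2r.$$
Orthonormal pairs $(w,h)$ form a compact manifold of dimension $2r-3$. Each pair imposes $2r-2$ independent linear conditions on $(Q_3,\dots,Q_{2r})$. The solutions $(w,h,Q_3,\dots,Q_{2r})$ thus form a manifold whose dimension is one less than that of the space of moments. Its projection to that space is null, and it is closed by compactness. ∎

## C Proof of Theorem 2

For an estimate $\hat U$, let $\hat P=\hat U\hat U^T/n$ and $\varepsilon^2=\|(I-\hat P)U\|_F^2/n\le\alpha^2$. Estimates and targets lie in $[-\beta,\beta]$, so the risk is always bounded. By Lemma 2, the upper bounds reduce to bounds on $\mathbb E\varepsilon^2$.

**Upper bound in (a).** Choose $k_0$ so that polynomials of degree at most $k_0$ span $S(W)$, and fix $k\ge k_0$. Let $f=(f_1,\dots,f_K)$ be an orthonormal basis, in $L^2$ of the law of $b$, of the polynomials of degree at most $k$. The matrix $\mathbb E[vf(b)^T]$ has rank $r$. Let $\lambda>0$ be the square of its $r$-th singular value.

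Let $F$ be the $d\times K$ matrix with rows $f(b_j)$. Almost surely, $\Pi$ projects onto its column space. By Chebyshev's inequality, there is an event $\Omega$ of probability at least $1-C/d$ on which $\frac12I\preceq F^TF/d\preceq2I$ and the $r$-th singular value of $V^TF/d$ is at least $\sqrt\lambda/2$. On $\Omega$, we have $V^T\Pi V\succeq(\lambda d/8)I$.

Write $p^{-1}R_x\circ X=UV^T+\Xi$. Given $V$, the entries of $\Xi$ are independent and centered, with variance at most $(\alpha^2\|v_j\|^2+\sigma^2)/p$. Optimality of the truncated singular value decomposition gives $\|(I-\hat P)(UV^T+\Xi)\Pi\|_F\le\|\Xi\Pi\|_F$. Hence, on $\Omega$,
$$\frac{\lambda d}{8}\,n\varepsilon^2\le\|(I-\hat P)UV^T\Pi\|_F^2\le4\|\Xi\Pi\|_F^2\le\frac8d\|\Xi F\|_F^2.$$
Taking expectations,
$$\mathbb E\varepsilon^2\le\frac{64}{\lambda pd}\,\mathbb E\big[(\alpha^2\|v\|^2+\sigma^2)\|f(b)\|^2\big]+\frac Cd\lesssim\rho_1.$$

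**Upper bound in (b).** We combine diagonal deletion [4] with the median of means [23] to avoid logarithmic factors. This estimator serves only to establish the rate and is not computationally efficient. Assumption 4 gives $\rho_2\ge n/d$, so we may assume that $d\ge32n$.

Let $\zeta$ be a column of $p^{-1}R_x\circ X$. For a unit vector $e\in\mathbb R^n$, put $T(e)=\sum_{i\ne l}e_ie_l\zeta_i\zeta_l$. Its mean is $e^TG_0e$, where $G_0$ is $UU^T$ with its diagonal set to zero.

Given $v$, the coordinates of $\zeta-Uv$ are independent and centered, with variance at most $s^2=(\alpha^2\|v\|^2+\sigma^2)/p$. Splitting $T(e)$ into its orthogonal constant, linear and quadratic parts in these coordinates gives
$$\mathbb E[T(e)^2\mid v]\le\|Uv\|^4+4s^2\|Uv\|^2+2s^4.$$
Since $\|Uv\|^2\le n\alpha^2\|v\|^2$ and $n\le\sigma^2/p$, we obtain $\mathbb ET(e)^2\le C\sigma^4/p^2$.

Form $32n$ disjoint blocks of $\lfloor d/(32n)\rfloor$ columns, and let $\hat T(e)$ be a median of the block averages of $T(e)$. By Chebyshev's inequality, each average is within $t=Cn\sqrt{\rho_2}$ of $e^TG_0e$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $t$ with probability at least $1-e^{-4n}$.

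Take a $1/4$-net of the unit sphere with at most $9^n$ points. Let $\hat G$ minimize $\max_e|e^TGe-\hat T(e)|$ over symmetric $G$, the maximum being over the net. With probability at least $1-e^{-n}$, we have $\|\hat G-G_0\|\le4t$, and so
$$\|\hat G-UU^T\|\le\Delta:=4t+\alpha^2.$$
Let $\hat U$ be $\sqrt n$ times the $r$ leading singular vectors of $\hat G$. On this event, $\|(I-\hat P)UU^T\|\le2\Delta$, which gives $\varepsilon^2\le4r\alpha^2\Delta^2/n^2$. Thus $\mathbb E\varepsilon^2\lesssim\rho_2+n^{-2}$. The last term is absorbed by $1/(np_y)$.

**Lower bound from the labels.** Fix an admissible $U$, and take $z_{\star,ij}=\omega_j\delta u_{i1}$ for $\omega\in\{0,1\}^m$. Changing $\omega_j$ changes column $j$ by squared norm at least $n\delta^2/\alpha^2$. The Kullback–Leibler divergence is at most $Cnp_y\delta^2$. Assouad's lemma with $\delta^2=c\min\{1,1/(np_y)\}$ gives $\mathcal R\gtrsim\min\{1,1/(np_y)\}$.

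**Lower bounds from the features.** Call $a,a'$ *twins* if $(a^Tv,b)$ and $(a'^Tv,b)$ have the same law. Twins satisfy $a'-a\perp S(W)$.

Consider the hypercube of Section A. Neighbouring vertices differ in two rows, which we change one at a time. For the intermediate matrix, we still define the law of the data using $b_j=W^Tv_j$.

Suppose that row $i$ changes from $a$ to $a'$. The labels contribute at most $Cmp_y\delta^2\le C\delta^2$ to $H^2$. A feature column contributes only if its $i$-th entry is observed, which has probability $p$. In that case it has $s=1+\mathrm{Bin}(n-1,p)$ observed entries. If $a,a'$ are twins, it contributes nothing when $s=1$. Note that $\mathbb Es\le1+np$ and $\mathbb E[s\mathbf 1_{s\ge2}]\le2np$.

Apply Lemma 3, average over the indicators and sum over the columns. This gives $H^2\le C\delta^2(1+\mathcal J)$, where we may take
$$\mathcal J=\begin{cases}pd/\sigma^2&\text{always, even if }V\text{ is revealed},\\ pd(1+np)/\sigma^4&\text{if }h\perp S(W),\\ p^2nd/\sigma^4&\text{if }a,a'\text{ are twins}.\end{cases}$$
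With $\delta^2=c\min\{1,1/\mathcal J\}$ and $c$ small, neighbouring laws are within $1/2$ in total variation. Then (A.2) gives $\mathcal R\gtrsim\min\{1,1/\mathcal J\}$.

Taking $a=0$ and $a'=\delta h$ in the first two cases, and combining with the bound from the labels, proves the lower bounds in (a) and (b). This also proves (c) when $np\ge1$. For the rest of (c), we need bounded twins at every sufficiently small distance $\delta$.

If $q<\kappa$, then $\pm\delta h/2$ are twins by (B.1).

If $q\le q^*-2$, then $S([W,u])\ne\mathbb R^r$ for every $u$. Choose $u_0$ maximizing its dimension. Among the spanning vectors, which are polynomial in $u$, choose a basis at $u_0$. By maximality, these vectors remain a basis for $u$ near $u_0$. Hence there is a smooth unit vector field $h(u)\perp S([W,u])$ near $u_0$. Solve $\gamma'=h(\gamma)$ with $\gamma(0)=u_0$. For all $t\in\mathbb R^q$ and $t'\in\mathbb R$, equation (A.1) gives
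$$\frac{d}{d\tau}M\big(Wt+t'\gamma(\tau)\big)=t'\,h(\gamma(\tau))^T\nabla M\big(Wt+t'\gamma(\tau)\big)=0.$$
The joint law of $(\gamma(\tau)^Tv,b)$ is therefore constant in $\tau$. By continuity, the curve contains twins of $u_0$ at every sufficiently small distance. ∎

## D Proof of Theorem 3

The proof uses an orthogonal invariance of the estimator, in the spirit of [24]. Since $q<r$, there is a unit vector $h$ with $W^Th=0$. Use the hypercube with $a=-h$ and $a'=h$. Fix neighbours $\omega,\omega'$, which differ in rows $i$ and $i'$. By (A.2), it suffices to show that $\mathrm{TV}_{\omega,\omega'}\le1-c$.

For $l\in\{i,i'\}$, let $J_l$ be the set of feature columns observed in row $l$. Let $V_l$ consist of the corresponding rows of $V$, and let $P_l$ project onto the column space of $V_lW$. We claim that
$$\mathbb P(\|P_lV_lh\|\le C)\ge7/8. \tag{D.1}$$
Condition on $|J_l|=s$, and let the columns of $W_0$ be an orthonormal basis of the column space of $W$. Then
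$$\|P_lV_lh\|^2\le\frac{\|W_0^TV_l^TV_lh\|^2}{\lambda_{\min}(V_l^TV_l)}.$$
The numerator has mean at most $Cs$, since $\mathbb E[W_0^Tvv^Th]=0$. The denominator is at least $s/2$ with probability at least $1-C/s$. Markov's inequality proves (D.1) for large $s$. For bounded $s$, use $\mathbb E\|V_lh\|^2=s$.

Let $\Omega$ be the event that all of the following hold:

- The bound in (D.1) holds for both rows.
- Each column in $J_i\cup J_{i'}$ has exactly one observed entry.
- Neither row has an observed label.

The second condition fails with probability at most $2p^2nd\le1/4$. The third is independent of the other two and has probability at least $(1-mp_y)^2\ge1/4$. Thus $\mathbb P(\Omega)\ge1/8$.

Condition on $(V,R_x,R_y)\in\Omega$. Let $O$ be the $d\times d$ orthogonal matrix acting as $2P_l-I$ on each $J_l$ and as the identity elsewhere. Then $BO=B$. The columns of $R_x$ within each $J_l$ are equal, so $R_x\circ(X'O)=(R_x\circ X')O$ for every $X'$. Also $\|[X'O,Z']\|_\star=\|[X',Z']\|_\star$. Replacing the data $R_x\circ X$ by $(R_x\circ X)O$ therefore maps each minimizer $[X',Z']$ of (2) to $[X'O,Z']$. It leaves $\hat Z$ unchanged.

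Compare the transformed data under $\omega$ with the original data under $\omega'$. Their laws differ only in rows $i$ and $i'$. In row $l$, both are Gaussian with covariance $\sigma^2I$, and their means are $\pm(2P_l-I)V_lh$ and $\mp V_lh$. These means are at distance $2\|P_lV_lh\|\le2C$. Since $\sigma\ge1$, the conditional total variation is at most $1-c$.

The law of $(V,R_x,R_y)$ is the same under $\omega$ and $\omega'$. Averaging gives $\mathrm{TV}_{\omega,\omega'}\le1-c/8$. ∎

## E Auxiliary Lemmas

The second part of the next lemma is a form of the known principle that rotational symmetries of overlapping subspaces merge; see [25]. We include a short proof.

**Lemma 1.** *A subspace $E$ of dimension at least two is spherical if and only if $P_E\nabla M(w)\in\mathbb RP_Ew$ for a dense set of $w$. The maximal spherical subspaces of dimension at least two are mutually orthogonal, and hence finite in number.*

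*Proof.* Since $M$ determines $\mu$, the subspace $E$ is spherical exactly when $M$ is constant on each sphere $\{w_0+y:y\in E,\|y\|=s\}$ with $w_0\perp E$. These spheres are connected. By continuity, the gradient condition says that all derivatives of $M$ tangent to them vanish. This proves the first claim.

Suppose that $E,E'$ are spherical, of dimension at least two, and $E\cap E'\ne0$. If $P_{E\cap E'}w\ne0$, there are scalars $s,s'$ with $\nabla M(w)-sw\perp E$ and $\nabla M(w)-s'w\perp E'$. Projecting onto $E\cap E'$ gives $s=s'$. Hence $E+E'$ is spherical. Distinct maximal subspaces therefore intersect trivially.

Let $E,E'$ be distinct and maximal, and let $h\in E'$ be a unit vector. The reflection $I-2hh^T$ preserves $\mu$, so it maps $E$ to a maximal spherical subspace. This image contains $E\cap h^\perp\ne0$, so it equals $E$. Thus $h\in E$ or $h\perp E$. The first is impossible, so $E'\perp E$. ∎

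**Lemma 2.** *Let $\hat U$ be independent of the labels and their indicators, with $\hat U^T\hat U=nI$. Steps 3 and 4 of Algorithm 1 give*
$$\frac1{nm}\mathbb E\|\hat Z-Z_\star\|_F^2\lesssim\mathbb E\varepsilon^2+\frac1{np_y}.$$

*Proof.* Condition on $\hat U$ and fix a task, dropping its index. We first find $z^\circ\in\mathcal C$ with $\|z^\circ-z_\star\|^2\le Cn\varepsilon^2$. If $\varepsilon>1/(2\alpha)$, take $z^\circ=0$.

Otherwise, put $G=\hat U^TU/n$. Then $\|G\|\le\alpha$ and $\|U-\hat UG\|_F=\sqrt n\,\varepsilon$. For a unit vector $e$,
$$\alpha^{-1}\le\|Ue\|/\sqrt n\le\|Ge\|+\varepsilon,$$
so $\|G^{-1}\|\le2\alpha$. The point $G^{-T}u_i$ thus lies in the ball of Step 3. Projection onto that ball is a contraction, so
$$\|G^T\tilde u_i-u_i\|\le\alpha\|\hat u_i-G^{-T}u_i\|\le2\alpha^2\|G^T\hat u_i-u_i\|.$$
Take $z_i^\circ=\theta^T\varphi(G^T\tilde u_i)$. Since $\|G^T\tilde u_i\|\le2\alpha^3$, we have $z^\circ\in\mathcal C$. The required bound follows because $\varphi$ is Lipschitz on that ball.

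The variables $\eta_i=p_y^{-1}R_{y,i}\,y_i-g'(z_{\star,i})$ are independent and centered, with variance at most $C/p_y$. Up to a constant, the objective of Step 4 is
$$\sum_i\{g(z_i)-g(z_{\star,i})-g'(z_{\star,i})(z_i-z_{\star,i})\}-\eta^Tz.$$
Let $P$ project onto the span of $\mathcal C$, which has dimension at most $\binom{r+\ell}{\ell}$. Comparing the objective at $\hat z$ and $z^\circ$ gives
$$\frac L2\|\hat z-z_\star\|^2\le\frac{\bar L}2\|z^\circ-z_\star\|^2+\|P\eta\|\,\|\hat z-z^\circ\|.$$
Hence $\|\hat z-z_\star\|^2\lesssim\|z^\circ-z_\star\|^2+\|P\eta\|^2$. Finally, $\mathbb E\|P\eta\|^2\le C/p_y$. ∎

**Lemma 3.** *Let $\sigma\ge1$. For $0\le t\le\delta$, let $U_t\in\mathbb R^{s\times r}$ have rows of norm at most $\alpha$. Suppose that its first row is $a+th$, with $\|h\|=1$, and that its other rows are fixed. Let $Q_t$ be the law of $(x,b)$, where $x=U_tv+\sigma\epsilon$ and $b=W^Tv$. Then $H^2(Q_0,Q_\delta)\le\delta^2/\sigma^2$, and this also holds with $b$ replaced by $v$. If $h\perp S(W)$, then*
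$$H^2(Q_0,Q_\delta)\le C\delta^2s/\sigma^4.$$

*Proof.* Let $\mathbb E_b$ denote expectation over the loadings given $b$, with $x$ held fixed. Given $b$, the density of $x$ is $f_t=\mathbb E_b\phi$, where $\phi$ is the $N(U_tv,\sigma^2I)$ density at $x$. With $\xi=h^Tv$ and $u=a+th$, the score is
$$\partial_t\log f_t=\sigma^{-2}\,\mathbb E[\xi(x_1-u^Tv)\mid x,b].$$
Integrating $\partial_t\sqrt{f_t}$ and using the Cauchy–Schwarz inequality gives
$$H^2(Q_0,Q_\delta)\le\frac{\delta^2}4\sup_t\|\partial_t\log f_t\|_{L^2(Q_t)}^2.$$
Jensen's inequality bounds the squared norm by $\sigma^{-2}$, for any $W$, including $W=I$. This proves the first claim.

Now let $h\perp S(W)$, so that $\mathbb E_b\xi=0$ by (A.1). Given $b$, draw $v'$ from the conditional law of $v$, independently of $(v,x)$. Define $\xi'$ and $\phi'$ from $v'$, and put $\Lambda=\log(\phi/\phi')$. We claim that
$$\mathbb E[\xi\mid x,b]=\mathbb E[(\xi-\xi')\tanh(\Lambda/2)\mid x,b]. \tag{E.1}$$
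Indeed, symmetrizing in $(v,v')$ shows that the right side equals
$$\frac1{f_t}\mathbb E_b\Big[(\xi-\xi')\frac{\phi-\phi'}{\phi+\phi'}\,\phi\Big]=\frac1{2f_t}\mathbb E_b[(\xi-\xi')(\phi-\phi')]=\frac{\mathbb E_b[\xi\phi]}{f_t}.$$

We have $\Lambda=\epsilon^TD+\|D\|^2/2$, where $D=U_t(v-v')/\sigma$ is independent of $\epsilon$ and satisfies $\|D\|\le\alpha\sqrt s\,\|v-v'\|/\sigma$. Consequently,
$$\|\tanh(\Lambda/2)\|_{L^8}\le C\min\{1,\sqrt s/\sigma+s/\sigma^2\}\le C\sqrt s/\sigma.$$
By (E.1), Jensen's inequality and Hölder's inequality, $\|\mathbb E[\xi\mid x,b]\|_{L^4}\le C\sqrt s/\sigma$. Since $\|x_1\|_{L^4}\le C\sigma$,
$$\|\partial_t\log f_t\|_{L^2}\le\sigma^{-2}\Big(\|x_1\|_{L^4}\,\|\mathbb E[\xi\mid x,b]\|_{L^4}+\|\xi\,u^Tv\|_{L^2}\Big)\le\frac{C\sqrt s}{\sigma^2}.$$
This proves the second claim. ∎
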